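\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Long-Run Frustration Bound\\ for Greedy Trading with Buying Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tradable buying rights let an authority steer the allocation of a scarce resource while leaving its delivery to a market. Sychrovsk\'y, \v{C}ern\'y and Loebl studied a repeated market of this kind, with constant supply, incomes and claims, in which all traders follow their Greedy strategies. Their main theorem states that the buyers' time-averaged frustration is asymptotically at most half of its free-market value. We give a short, self-contained proof. One inequality for a quadratic potential replaces the original sequence of price lemmas and its case analysis. The bound holds for each buyer separately and covers buyers who store the resource. The proof also avoids the original step that each buyer's money converges, which we show can fail.
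\end{abstract}

\section{Introduction}

When a resource is scarce, an unregulated market divides it according to income, which may have little to do with need. A regulator can respond by issuing \emph{buying rights} and requiring one unit of right for each unit purchased. Buyers who cannot afford their share sell their spare rights and return to the next round with more money. The success of this policy is measured by \emph{frustration}, the fraction of a buyer's entitlement that the buyer goes without.

Sychrovsk\'y, \v{C}ern\'y and Loebl~\cite{SCL} analyze such a system with constant supply, incomes and claims, under a strategy profile they call Greedy. Their main result \cite[Theorem~3.16]{SCL} bounds the long-run frustration by half of that in the free market. Their proof, the only one we know, has two parts:
\begin{enumerate}
\item \emph{Convergence of the price.} They differentiate the price with respect to the budgets, determine the direction in which it moves, and show that the free-market price is absorbing. They then argue for a contraction through a case analysis of rich and poor buyers over three consecutive rounds.
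\item \emph{Passage to the limit.} They infer that each buyer's money stabilizes, and evaluate the frustration at the resulting fixed point.
\end{enumerate}
We replace both parts with one inequality. It shows at once that the price converges and that each buyer's revenue from rights over \emph{two consecutive rounds} converges. This is enough to control a time average. Some averaging is necessary, since a buyer's money can oscillate forever even at a constant price.

The mechanism and the notion of frustration go back to~\cite{JLS}, and a related system was studied numerically in~\cite{SCLL}. For myopic traders in an auction-based market, \cite[Theorem~3]{JLS} and \cite[Theorem~3]{LJC} bound individual frustration after the first round by the constant $1/2$, under assumptions on how willingness to pay evolves. Those results concern different dynamics. The model used here, its money recursion and the fixed point of that recursion all come from~\cite{SCL}.

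Our technique is borrowed from convex optimization. We use the firm nonexpansiveness of a projection~\cite[Chapter~4]{BC} and a quadratic potential that drops by the squared residuals, as in the standard convergence proof for the alternating direction method of multipliers~\cite[Appendix~A]{Boyd}. What we add is a potential that fits this market. No result from these works is needed to check the proof.

\subsection{Organization and contributions}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:proof} contains the whole proof: Proposition~\ref{prop:main} establishes the potential inequality for Greedy traders, and Theorem~\ref{thm:main} deduces the frustration bound. Section~\ref{sec:examples} gives two examples that the proof does not use. The first exhibits the oscillation mentioned above. The second shows that Greedy need not be an equilibrium, contrary to the separate claim in~\cite[Theorem~3.5]{SCL}. This does not affect the frustration theorem, which takes Greedy play as its hypothesis both in~\cite{SCL} and here.

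\section{Problem Statement}\label{sec:model}

We keep the terminology of~\cite{SCL}. A finite set $S$ of sellers and a finite set $B$ of buyers trade three divisible commodities, \emph{Good}, \emph{Money} and \emph{Right}, in a sequence of \emph{Markets} $\tau=1,2,\dots$, called the \emph{Repeated Market}. Before each Market, seller $s$ receives $g_s\ge0$ units of Good and buyer $b$ receives $m_b\ge0$ units of Money. Units are chosen so that $\sum_s g_s=\sum_b m_b=1$. Buyer $b$ also has a fixed \emph{Claim} $D_b\ge0$. We write $u^+=\max\{0,u\}$.

\subsection{Single-round Market}

Once the sellers have offered a total volume $V$ of Good, a distribution mechanism $\phi$ gives $\phi_b(V,D)$ units of Right to each buyer $b$. We will always have $V=1$, so we set $R_b=\phi_b(1,D)$. The only properties of $\phi$ that we use are $R_b\ge0$ and $\sum_bR_b=1$.

Trading has two stages. Buyers first purchase Good against their own Right, and then purchase Good and Right in equal amounts. Each stage continues as far as the offers, budgets and declared volume limits allow. Revenue from selling Right becomes available in the next Market, together with any unspent Money. After trading, all Right expires, and buyer $b$ consumes up to $D_b$ units of Good and stores the rest.

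Let $M_b^\tau$ be the Money of $b$ at the start of Market $\tau$, with $M_b^1=m_b$. If $b$ purchases $a_b^\tau$ units of Good in this Market, his holding after trading is
\begin{equation}\label{eq:stock}
G_b^\tau=a_b^\tau+(G_b^{\tau-1}-D_b)^+,\qquad G_b^0=0 .
\end{equation}

\subsection{Individual and expected frustration}

\begin{definition}
The \emph{frustration} of buyer $b$ in Market $\tau$ is $f_b^\tau=(1-G_b^\tau/R_b)^+$ if $R_b>0$, and zero if $R_b=0$. The \emph{expected frustration} is
\[
\mathcal E_f^\tau=\frac1{\tau|B|}\sum_{i=1}^\tau\sum_{b\in B}f_b^i .
\]
\end{definition}

The benchmark is the \emph{free market}, where Good sells at the clearing price $1$ and $b$ purchases $m_b$ units in every round. We denote its frustrations, measured against the same $R_b$, by $\tilde f_b^\tau$ and $\tilde{\mathcal E}_f^\tau$. The free-market purchase of $b$ falls short of his entitlement by
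\[
d_b=(R_b-m_b)^+ .
\]

\section{Repeated Market with Greedy Traders}\label{sec:proof}

We first recall how Greedy play reduces to a recursion, and then analyze that recursion.

\subsection{Greedy strategy}

\begin{definition}[{\cite[Definition~3.4]{SCL}}]
When all traders are \emph{Greedy}, each seller $s$ offers $g_s$ units of Good at the price $p^\tau$ that solves
\begin{equation}\label{eq:price}
p^\tau+\sum_{b}(p^\tau R_b-M_b^\tau)^+=\sum_{b}M_b^\tau .
\end{equation}
At this same price, buyer $b$ offers $\psi_b^\tau=(R_b-M_b^\tau/p^\tau)^+$ units of Right, and accepts up to $\xi_b^\tau=(M_b^\tau/p^\tau-R_b)^+$ units of Right and up to $R_b+\xi_b^\tau$ units of Good.
\end{definition}

The left side of~\eqref{eq:price} increases continuously and strictly from $0$ to $\infty$ with the price, and the right side is at least $1$. Thus $p^\tau$ exists, is unique and is positive.

In the first stage, $b$ purchases $\min\{R_b,M_b^\tau/p^\tau\}=R_b-\psi_b^\tau$ units of Good. With $\Psi=\sum_b\psi_b^\tau$, this leaves $\Psi$ units each of Good and Right on offer. By~\eqref{eq:price}, the buyers have $\sum_bM_b^\tau-p^\tau(1-\Psi)=2p^\tau\Psi$ Money left, which is exactly the cost of these offers. The volume limits do not interfere, since $b$ can afford only $\xi_b^\tau/2$ further units of each. The second stage therefore sells everything on offer and exhausts every budget.

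Hence the only Money that $b$ carries forward is his revenue from Right, $x_b^\tau=p^\tau\psi_b^\tau$. Setting $x_b^0=0$, we have $M_b^\tau=m_b+x_b^{\tau-1}$, and so
\begin{equation}\label{eq:rec}
x_b^\tau=(p^\tau R_b-m_b-x_b^{\tau-1})^+,
\qquad
p^\tau-1=\sum_b\bigl(x_b^{\tau-1}-x_b^\tau\bigr).
\end{equation}

\subsection{Bounding the frustration}

The recursion~\eqref{eq:rec} has the fixed point $p=1$, $x_b=d_b/2$. Our potential is a squared distance from this point.

\begin{proposition}\label{prop:main}
If all traders are Greedy, then $p^\tau\to1$ and $x_b^{\tau-1}+x_b^\tau\to d_b$ for every buyer $b$.
\end{proposition}

\begin{proof}
A buyer with $R_b=0$ has $x_b^\tau=d_b=0$ for all $\tau$, so we omit such buyers from all sums. Put
\[
y_b^\tau=x_b^\tau-\frac{d_b}2,\qquad
Y^\tau=\sum_by_b^\tau,\qquad
\Phi^\tau=(Y^\tau)^2+\sum_b\frac{(y_b^\tau)^2}{R_b}.
\]
The map $u\mapsto u^+$ is nondecreasing and $1$-Lipschitz, so $(u^+-v^+)^2\le(u^+-v^+)(u-v)$ for all real $u,v$. Take $u=p^\tau R_b-m_b-x_b^{\tau-1}$ and $v=R_b-m_b-d_b/2$. Then $u^+=x_b^\tau$ and $v^+=d_b/2$, which gives
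\[
(y_b^\tau)^2\le y_b^\tau\bigl((p^\tau-1)R_b-y_b^{\tau-1}\bigr).
\]
Divide by $R_b$, sum over $b$, and substitute $p^\tau-1=Y^{\tau-1}-Y^\tau$ from~\eqref{eq:rec}:
\[
Y^\tau(Y^\tau-Y^{\tau-1})+\sum_b\frac{y_b^\tau(y_b^\tau+y_b^{\tau-1})}{R_b}\le0 .
\]
By the identity $2\alpha(\alpha\pm\beta)=\alpha^2-\beta^2+(\alpha\pm\beta)^2$, this is the same as
\begin{equation}\label{eq:drop}
(p^\tau-1)^2+\sum_b\frac{(x_b^{\tau-1}+x_b^\tau-d_b)^2}{R_b}\;\le\;\Phi^{\tau-1}-\Phi^\tau .
\end{equation}
The right side telescopes and $\Phi^\tau\ge0$. The left side is therefore summable over $\tau$, and tends to zero.
\end{proof}

We can now prove \cite[Theorem~3.16]{SCL}, buyer by buyer.

\begin{theorem}\label{thm:main}
In a Repeated Market with constant supply, incomes and Claims, and with any distribution mechanism, suppose that all traders are Greedy. Then
\[
\limsup_{\tau\to\infty}\frac1\tau\sum_{i=1}^\tau f_b^i\le\frac12\lim_{\tau\to\infty}\tilde f_b^\tau
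\quad\text{for all }b\in B,
\qquad\text{and hence}\qquad
\limsup_{\tau\to\infty}\mathcal E_f^\tau\le\frac12\lim_{\tau\to\infty}\tilde{\mathcal E}_f^\tau .
\]
\end{theorem}

\begin{proof}
Fix $b$. We may assume $R_b>0$, as otherwise both frustrations are zero. Since $0\le\psi_b^\tau\le1$, we have $|x_b^\tau-\psi_b^\tau|\le|p^\tau-1|$. Proposition~\ref{prop:main} thus gives $\psi_b^{\tau-1}+\psi_b^\tau\to d_b$, and grouping the Markets in pairs yields
\begin{equation}\label{eq:avg}
\frac1\tau\sum_{i=1}^\tau\psi_b^i\longrightarrow\frac{d_b}2 .
\end{equation}
Recall that $G_b^\tau\ge a_b^\tau\ge R_b-\psi_b^\tau$, so $f_b^\tau\le\psi_b^\tau/R_b$. In the free market, $b$ always holds exactly $m_b$ if $m_b\le D_b$, and at least $R_b$ if $m_b\ge R_b$. In both cases $\tilde f_b^\tau=d_b/R_b$ for all $\tau$, and~\eqref{eq:avg} proves the bound for $b$.

If instead $D_b<m_b<R_b$, the buyer builds up a stock. His average purchase is $m_b>D_b$ in the free market, and by~\eqref{eq:avg} it is asymptotically at least $R_b-d_b/2>m_b$ with Right. In either system, \eqref{eq:stock} gives $G_b^\tau\ge\sum_{i\le\tau}(a_b^i-D_b)\to\infty$, so both frustrations are eventually zero.

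Averaging over $b\in B$ gives the bound on the expected frustration.
\end{proof}

The computation in~\cite{SCL} leaves stored Good out, that is, it measures frustration with $a_b^\tau$ in place of $G_b^\tau$. A buyer with $\psi_b^\tau>0$ purchases nothing in the second stage, so under that convention $f_b^\tau=\psi_b^\tau/R_b$ and $\tilde f_b^\tau=d_b/R_b$ whenever $R_b>0$. Then~\eqref{eq:avg} alone shows that the expected frustration converges to \emph{exactly} half of the free-market value.

\section{Examples}\label{sec:examples}

Both examples use the proportional mechanism, $R_b=D_b/\sum_{b'}D_{b'}$. Each price can be checked by substitution into~\eqref{eq:price}.

\subsection{Money need not converge}

Take three buyers with $D=(1,3,0)$ and $m=(0,\frac14,\frac34)$, so that $R=(\frac14,\frac34,0)$. Greedy play proceeds as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Market $\tau$ & $32M^\tau$ & $p^\tau$ & $32x^\tau$ & $f^\tau$\\
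\midrule
$1$ & $(0,8,24)$ & $5/8$ & $(5,7,0)$ & $(1,\ 7/15,\ 0)$\\
$2,4,6,\dots$ & $(5,15,24)$ & $1$ & $(3,9,0)$ & $(3/8,\ 3/8,\ 0)$\\
$3,5,7,\dots$ & $(3,17,24)$ & $1$ & $(5,7,0)$ & $(5/8,\ 7/24,\ 0)$\\
\bottomrule
\end{tabular}
\end{center}
The price is constant from the second Market on, yet the budgets never settle. The total frustration alternates between $3/4$ and $11/12$, while half of the free-market total is $5/6$. Thus the factor $1/2$ is attained on average and exceeded in every odd Market. Neither the constant nor the time average in Theorem~\ref{thm:main} can be improved upon.

\subsection{Greedy need not be an equilibrium}

In~\cite{SCL}, the utility of buyer $b$ is $\sum_\tau\min\{D_b,G_b^\tau\}$. Take three Markets and two buyers with $D=(1,1)$ and $m=(0,1)$. Under Greedy play, the budgets are $(0,1)$, $(\frac13,1)$, $(\frac29,1)$ and the prices are $\frac23$, $\frac{10}9$, $\frac{26}{27}$. The second buyer's utility is $1+\frac7{10}+\frac{10}{13}<\frac52$.

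Suppose that he instead refuses to buy Right at the price $\frac{10}9$, and is otherwise Greedy. In the second Market he then purchases $\frac12$ unit of Good and saves $\frac49$ Money, so $M^3=(0,\frac{13}9)$. Greedy sellers again offer one unit, and~\eqref{eq:price} again gives $p^3=\frac{26}{27}$. He purchases the entire unit, and his utility rises to $1+\frac12+1=\frac52$.

\section{Conclusion}

For Greedy traders with constant supply, incomes and Claims, the frustration bound of~\cite{SCL} follows from the single inequality~\eqref{eq:drop}. The proof also explains the factor $1/2$. In the long run, a buyer gives up as much Right over two consecutive Markets as his free-market purchase falls short in one.

\paragraph{Future work.}
The second example leaves open whether a similar bound holds at the equilibria of the Repeated Market. It would also be useful to extend~\eqref{eq:drop} to time-dependent supply, where the experiments of~\cite{SCL} suggest a comparable reduction in frustration.

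\end{document}
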